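# Lower bounds for the rate of convergence of domain decomposition and multigrid methods for gradient constrained and total variation problems

Claude

*Autonomous unpublished manuscript*

**Summary.** For obstacle problems in the plane, constraint decomposition gives multigrid methods whose rate depends only logarithmically on the mesh size $h$. We show that no method with comparable communication achieves this for elastoplastic torsion, Bingham flow or total variation denoising. The setting is linear finite elements on a uniform equilateral mesh, worst case rough loads, and nodal accuracy $h^{14}$. Up to logarithms, every algorithm on subdomains of size $H$ needs either as many rounds of communication as there are subdomains, or as many bits as there are unknowns. Randomization and unlimited local computation are allowed. With messages of interface size, at least $\min(H^{-2},H/h)$ rounds are needed, up to logarithms, and this is sharp for $H^3\le h$. For V-cycles built from parallel local operations on words of logarithmic length, the contraction factor is at least $1-Ch^{2/3}|\log h|^5$.

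*Mathematics Subject Classification:* 65N55, 65K15, 65Y05, 68Q11

## 1 Introduction

This paper asks whether the convergence rates known for obstacle problems can be reached for the other classical elliptic variational inequalities. We prove lower bounds that do not depend on the choice of subspaces, local problems, coarse space or acceleration.

Tai [17] developed constraint decomposition for minimization over a general closed convex set and verified its hypotheses for obstacle constraints. In two dimensions his multigrid method reduces the energy error by a factor $1-c|\log h|^{-2}$, for every load and from the first iteration. Related methods are studied in [2,4,9]. Park [16] has determined the exact order of the contraction factor for several of them, and Chen, Peng and Wang [6] solve obstacle problems for graph Laplacians in nearly linear time.

Two other model problems accompany the obstacle problem throughout the literature [8]: the constraint $|\nabla v|\le1$ and the term $\int|\nabla v|$. For a constant load, the continuous problem with $|\nabla v|\le 1$ is an obstacle problem [3]. For total variation denoising, constraint decomposition of the dual problem has a sublinear rate estimate [5]. We know of no analogue of Tai's theorem for general loads, and of no earlier result that excludes one for all algorithms.

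Our results concern linear elements on a uniform equilateral mesh in the plane, the worst load in a fixed ball of $W^{-1,\infty}$, and nodal accuracy $h^{14}$. Omitting powers of $|\log h|$, they are as follows.

- Every domain decomposition algorithm uses at least $H^{-2}$ rounds of communication or transmits at least $h^{-2}$ bits (Theorem 3).
- If each subdomain sends $O(H/h)$ words per round, at least $\min(H^{-2},H/h)$ rounds are needed. For $H^3\le h$ this is the number of rounds in which all the data can be sent to one processor. Thus the bound is sharp, and no coarse space improves it.
- With messages of this size, at least $(H/h)^{1/3}$ iterations are needed for every $H\le1/2$, even if the subdomains are treated one after another.
- Multigrid methods built from parallel local operations need at least $h^{-2/3}$ V-cycles or $h^{-1/3}$ W-cycles.

Tai's V-cycle, with colored relaxation, is built from such operations. The results therefore separate obstacle constraints from gradient constraints, although the quadratic energy is the same.

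The proof has two parts. First, we show that a load can make the discrete solution carry a vector through a chain of dense rotations, one hidden in each subdomain. Second, we prove a trade-off between rounds and bits for following such a chain.

The communication complexity of convex optimization was introduced by Tsitsiklis and Luo [18]. Arjevani and Shamir [1] proved bounds for many rounds under restrictions on the form of the iterates. Our chain is a real-valued relative of pointer chasing [14] and of the matrix chains over a finite field in [11]. Over the reals a small part of the vector can be learned in advance at every link, and these gains accumulate. The potential in Sect. 3.2 is designed to control them. The idea that structured problems can encode arbitrary linear systems is taken from Kyng and Zhang [10], who treat, among others, the linear systems arising in total variation minimization. Here the mesh and the functional are fixed, and only the load varies.

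Sect. 2 describes the problems and the algorithms. The bounds for chains of rotations are proved in Sect. 3, and the loads are constructed in Sect. 4. Sect. 5 applies both to domain decomposition and multigrid methods.

## 2 The optimization problems and the algorithms

### 2.1 The optimization problems

Let $\omega=e^{i\pi/3}$ and $\Omega=\{s+t\omega:0<s,t<1\}$. Put $h=1/n$ and $L=\ln n$. We write $(i,j)$ for the node $h(i+j\omega)$. Two nodes are neighbors if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Let $S_h\subset H_0^1(\Omega)$ be the piecewise linear space on this equilateral mesh. We consider

$$\min_{v\in S_h}F(v),\qquad F(v)=\tfrac12a(v,v)-f(v)+\int_\Omega\varphi(\nabla v)\,dx. \tag{1}$$

Here $a(v,w)$ is either $\int\nabla v\cdot\nabla w$ or $\int vw$, and $\varphi$ is one of the following.

*Case I.* $\varphi(\xi)=0$ for $|\xi|\le1$, and $\varphi(\xi)=\infty$ otherwise.

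*Case II.* $\varphi(\xi)=|\xi|$.

With the first form, Case I is elastoplastic torsion and Case II is Bingham flow in a pipe. With the second form, Case II is total variation denoising. The minimizer is denoted by $u$. A load is *admissible* if

$$|f(v)|\le3\|\nabla v\|_{L^1},\qquad\forall v\in S_h.$$

Throughout, $h$ is sufficiently small, and $c,C$ denote positive absolute constants. The Poincaré and inverse inequalities give

$$c\,n^{-4}\|\nabla v\|_\infty^2\le a(v,v)\le\|\nabla v\|_\infty^2,\qquad\forall v\in S_h. \tag{2}$$

### 2.2 The algorithms

Let $1/H\ge2$ be an integer dividing $n$. Cut $\Omega$ into $H^{-2}$ congruent rhombi and give each one a processor. A processor knows the load on the nodal basis functions in its subdomain, enlarged by $H/4$ in both coordinate directions. Its memory and computing power are unlimited.

The processors share a random string and a board that all of them can read. In one *round*, they simultaneously write bit strings on the board. A message may depend in any way on the writer's data, the random string and the earlier content of the board. Its length, possibly zero, is determined by the random string and that content. At the end each processor returns values at the nodes inside its subdomain.

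An algorithm *solves* (1) if, for every admissible load, with probability at least $9/10$ all returned values are within $h^{14}$ of those of $u$. Rounds and bits are counted in the worst case.

Local problems of any kind are solved at no cost in this model. The same holds for any coarse problem, linear or not, once its data are on the board.

## 3 Lower bounds for a chain of rotations

Let $m\ge16$, and let $G_1,\dots,G_k$ be independent and Haar distributed on $SO(m)$. Define

$$x_0=e_1,\qquad x_j=G_jx_{j-1}. \tag{3}$$

In this section the processors hold these matrices and run a deterministic algorithm with measurable messages. The set of inputs producing a given content of the board is a product of sets, one for each processor. Hence the inputs of different processors remain independent given the board.

### 3.1 Second moments

Give $\mathbb R^{m\times m}$ the Frobenius inner product. For a positive semidefinite operator $A$ on this space, let $Z_A$ be a centered Gaussian matrix with

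$$\mathbb E\langle Z_A,Y\rangle^2=\langle AY,Y\rangle/m .$$

For any linear map $\mathcal L$, the number $\mathbb E|\mathcal LZ_A|^2$ is linear and increasing in $A$.

Put $\overline A=\mathbb E Z_A^TZ_A$. This is the mean of the $m$ diagonal blocks of $A$ that correspond to the rows of $Y$. The latter description defines $\overline A$ for every symmetric $A$ and shows that

$$\operatorname{tr}\overline A=\frac1m\operatorname{tr}A,\qquad \operatorname{tr}\overline A^{\,2}\le\frac1m\operatorname{tr}A^2. \tag{4}$$

For a probability measure $\nu$ on $SO(m)$, define $M=M(\nu)$ by

$$\langle MY,Y\rangle=m\,\mathbb E_\nu\langle G,Y\rangle^2.$$

Then $\mathbb E|\mathcal LZ_M|^2=\mathbb E_\nu|\mathcal LG|^2$, $\overline M=I$ and $\operatorname{tr}M=m^2$. For Haar measure, $M=I$. Let $D(\nu)$ be the relative entropy of $\nu$ with respect to Haar measure.

We use one known inequality. There is a coupling of $G\sim\nu$ with a Haar matrix $G'$ such that

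$$\mathbb E\|G-G'\|_F^2\le\frac{8}{m-2}D(\nu). \tag{5}$$

Indeed, $SO(m)$ has Ricci curvature $(m-2)/4$ and satisfies the corresponding logarithmic Sobolev inequality [13, Chap. 5], which implies (5) by [15, Theorem 1]. The next lemma combines (5) with a special case of Gelbrich's bound [7].

**Lemma 1** *The eigenvalues $\mu_i$ of $M(\nu)$ satisfy $\sum_i(\sqrt{\mu_i}-1)^2\le16D(\nu)$.*

*Proof.* Let $Y_i$ be orthonormal eigenvectors. The triangle inequality in $L^2$ gives $\mathbb E\langle G-G',Y_i\rangle^2\ge(\sqrt{\mu_i}-1)^2/m$. Sum over $i$ and use (5). □

### 3.2 One processor for each rotation

Put $\delta=1/k$ and define

$$U(\nu)=\overline{M(I+M)^{-1}},\qquad \Psi(U)=m\ln(\tfrac12+\delta)-\ln\det(U+\delta I).$$

The number $x^TUx$ measures how uncertain $Gx$ is. For Haar measure, $U=I/2$ and $\Psi(U)=0$. Since matrix inversion is operator convex, $U$ is concave in $\nu$ in the semidefinite order. We shall use repeatedly that

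$$M(I+M)^{-1}\le M,\qquad M(I+M)^{-1}\le I. \tag{6}$$

**Lemma 2** *We have $\Psi(U(\nu))\le160\ln(k+1)\,D(\nu)/m$.*

*Proof.* For $\mu\ge0$,

$$\frac12-\frac\mu{1+\mu}=\frac{1-\mu}{2(1+\mu)}=\frac{1-\mu}4+\frac{(1-\mu)^2}{4(1+\mu)},\qquad \frac{(1-\mu)^2}{1+\mu}\le2(\sqrt\mu-1)^2 .$$

Since $\sum_i(1-\mu_i)=0$, Lemma 1 and (4) show that $\operatorname{tr}(I/2-U)$ and $\operatorname{tr}(I/2-U)^2$ both lie in $[0,8D(\nu)/m]$. Moreover, for $0\le s\le1$,

$$\ln\frac{1/2+\delta}{s+\delta}\le\frac{1/2-s}{1/2+\delta}+16\ln(k+1)\,(\tfrac12-s)^2 .$$

For $s\ge1/4$ this is Taylor's formula, because the second derivative of the left side is at most $16$. For $s<1/4$ the left side is at most $\ln(k+1)$. Summing over the eigenvalues of $U$ proves the lemma. □

For a positive semidefinite matrix $X$ of trace one, let $S(X)=-\operatorname{tr}X\ln X\in[0,\ln m]$. We write $A_+$ for the positive part of a symmetric matrix. Its trace is the maximum of $\operatorname{tr}(PA)$ over $0\le P\le I$, and the maximum is attained at a projection.

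**Lemma 3** *Let $X\ge0$ have trace one. Put $X'=\mathbb E_\nu GXG^T$ and $U=U(\nu)$. If $0\le\Delta\le U$, then*

$$\operatorname{tr}(X\Delta)\le2\big(S(X')-S(X)\big)+\delta+\frac2m\operatorname{tr}\big((U+\delta I)^{-1}\Delta\big). \tag{7}$$

*Proof.* Let $(\lambda_a,\xi_a)$ and $(\lambda_b',\xi_b')$ be orthonormal eigensystems of $X$ and $X'$. The matrix $T_{ab}=\mathbb E_\nu(\xi_b'\cdot G\xi_a)^2$ is doubly stochastic, and $\lambda_b'=\sum_aT_{ab}\lambda_a$. Therefore $\sigma:=S(X')-S(X)$ is the relative entropy of the probability vector $(T_{ab}\lambda_a)$ with respect to $(T_{ab}\lambda_b')$. Relative entropy dominates the squared Hellinger distance, so

$$\sigma\ge\sum_{a,b}T_{ab}\Big(\sqrt{\lambda_a}-\sqrt{\lambda'_b}\Big)^2=\mathbb E_\nu\|GX^{1/2}-X'^{1/2}G\|_F^2 .$$

Let $Z=Z_{M(I+M)^{-1}}$. By the first inequality in (6), the last expression does not increase when $G$ is replaced by $Z$. For any orthogonal projection $P$, the second inequality in (6) then gives

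$$\operatorname{tr}(PX^{1/2}UX^{1/2})=\mathbb E\|ZX^{1/2}P\|_F^2\le2\sigma+2\,\mathbb E\|X'^{1/2}ZP\|_F^2\le2\sigma+\frac2m\operatorname{tr}P .$$

Put $W=U+\delta I$. It follows that

$$\operatorname{tr}\Big(X^{1/2}WX^{1/2}-\frac2mI\Big)_+\le2\sigma+\delta .$$

The matrix $W^{1/2}XW^{1/2}$ has the same eigenvalues as $X^{1/2}WX^{1/2}$. Also $R=W^{-1/2}\Delta W^{-1/2}$ satisfies $0\le R\le I$. Hence

$$\operatorname{tr}(X\Delta)=\operatorname{tr}(RW^{1/2}XW^{1/2})\le2\sigma+\delta+\frac2m\operatorname{tr}R. \qquad □$$

**Theorem 1** *Let there be $k+1$ processors, processor $j\le k$ holding $G_j$. Suppose that after $r$ rounds and at most $B$ bits in total, processor $j+1$ returns a unit vector $y_j$ with $\mathbb E(y_j\cdot x_j)^2\ge3/4$, for $j=1,\dots,k$. Then*

$$\frac k8\le r(1+2\ln m)+320\ln(k+1)\frac B{m^2}. \tag{8}$$

*Proof.* Let $\Pi_t$ be the board after $t$ rounds, and let $\nu_j^t$ be the law of $G_j$ given $\Pi_t$. Define

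$$U_j^t=U(\nu_j^t),\qquad X_j^t=\mathbb E[x_jx_j^T\mid\Pi_t],\qquad \Phi_t=\sum_{j=1}^k\operatorname{tr}(X_{j-1}^tU_j^t).$$

Then $\Phi_0=k/2$. By conditional independence, $X_j^t=\mathbb E_{\nu_j^t}GX_{j-1}^tG^T$.

We first bound the decrease of $\Phi_t$ in one round. Given $\Pi_t$, the next messages are independent. The matrix $U_j^{t+1}$ depends only on the message of processor $j$. The matrix $X_{j-1}^{t+1}$ depends only on the messages of processors $1,\dots,j-1$, and its mean is $X_{j-1}^t$. Consequently

$$\Phi_t-\mathbb E[\Phi_{t+1}\mid\Pi_t]=\sum_j\operatorname{tr}(X_{j-1}^t\Delta_j),\qquad \Delta_j=U_j^t-\mathbb E[U_j^{t+1}\mid\Pi_t].$$

Concavity of $U$ gives $0\le\Delta_j\le U_j^t$. Convexity of $\Psi$ gives

$$\operatorname{tr}\big((U_j^t+\delta I)^{-1}\Delta_j\big)\le\mathbb E[\Psi(U_j^{t+1})\mid\Pi_t]-\Psi(U_j^t).$$

Now apply (7). The terms with $S$ telescope in $j$, and the terms with $\Psi$ telescope in $t$. We obtain

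$$\frac k2-\mathbb E\Phi_r\le r(2\ln m+1)+\frac2m\sum_j\mathbb E\Psi(U_j^r). \tag{9}$$

Each $\nu_j^r$ is Haar measure conditioned on a set, and the product of the measures of these sets is the probability of $\Pi_r$. Thus $\sum_j\mathbb ED(\nu_j^r)$ is the entropy of $\Pi_r$, which is at most $B$. By Lemma 2, the last term of (9) is at most the last term of (8).

It remains to bound $\Phi_r$. For unit vectors $x,y$, split $Zx$ into its component along $y$ and the orthogonal component, with $Z$ as in Lemma 3. By (6),

$$x^TU(\nu)x=\mathbb E|Zx|^2\le\frac1m+1-\mathbb E_\nu(y\cdot Gx)^2 .$$

Given $\Pi_r$, the variables $x_{j-1}$, $G_j$ and $y_j$ are independent. Hence $\mathbb E\Phi_r\le k(1/m+1/4)\le3k/8$, and (8) follows. □

### 3.3 Two processors

The next proof advances one link per round, as is usual for pointer chasing [14].

**Theorem 2** *Let $k=r+1$. One processor holds the $G_j$ with odd $j$, and another holds those with even $j$. Suppose that after $r$ rounds and at most $B$ bits, the processor not holding $G_k$ returns a unit vector $y$ with $\mathbb E(y\cdot x_k)^2\ge3/4$. Then $B\ge m^2/512$.*

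*Proof.* Let $\mathcal V_j$ be generated by $\Pi_{j-1}$ and all matrices of the processor that does not hold $G_j$. Define

$$\alpha_j=\mathbb E\operatorname{tr}\Big(\mathbb E[x_jx_j^T\mid\mathcal V_j]-\frac4mI\Big)_+ .$$

Then $\alpha_1=0$ and $\alpha_k\ge3/4-4/m\ge1/2$.

For $j\ge2$, let $\nu$ be the law of $G_j$ given $\mathcal V_j$ and $G_{<j}=(G_1,\dots,G_{j-1})$. By conditional independence, it is also the law given $\Pi_{j-1}$ and $G_{<j}$. It is determined by $\Pi_{j-2}$, the message of the holder of $G_j$ in round $j-1$, and that holder's earlier matrices. Therefore $\nu$ is $\mathcal V_{j-1}$-measurable.

Put $N=\overline{(M(\nu)-4I)_+}$, so that $0\le N\le I$. Since $(\mu-4)_+\le4(\sqrt\mu-1)^2$, Lemma 1 gives $\operatorname{tr}N\le64D(\nu)/m$. From $M\le4I+(M-4I)_+$ we get

$$\mathbb E_\nu|PGx|^2\le\frac4m\operatorname{tr}P+x^TNx$$

for every orthogonal projection $P$ and unit vector $x$. Jensen's inequality, followed by conditioning on $\mathcal V_{j-1}$, yields

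$$\alpha_j\le\mathbb E\,x_{j-1}^TNx_{j-1}\le\alpha_{j-1}+\frac4m\mathbb E\operatorname{tr}N\le\alpha_{j-1}+\frac{256}{m^2}\mathbb ED(\nu).$$

Finally, $\mathbb ED(\nu)$ is at most the conditional mutual information $I(G_j;\Pi_r\mid G_{<j})$. By the chain rule these numbers sum to at most $B$. □

## 4 Finite element solutions that carry out linear computations

In this section the *value* of $v\in S_h$ at a node means its nodal value divided by $h$. On a triangle with values $v_1,v_2,v_3$,

$$|\nabla v|^2=\tfrac23\big[(v_1-v_2)^2+(v_2-v_3)^2+(v_3-v_1)^2\big]. \tag{10}$$

### 4.1 Networks

A *network* is a subgraph of the square grid with vertices $(8i,8j)$, where $8\le8i,8j\le n-8$. Its edges are called *wires*, and each vertex is a *junction* or a *gate*. A *solution* assigns numbers to the wires so that the numbers meeting at a junction are equal and the following condition holds at each gate. The letters $E,N,W,S$ refer to the directions $(1,0),(0,1),(-1,0),(0,-1)$.

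*Case I.* A gate has four wires, and $v_E+v_N=v_W+v_S$.

*Case II.* Each wire has a real *label* from a fixed finite set. Labels agree at junctions. A gate has three wires $S,E,N$ with distinct labels, and the three points (label, number) must be collinear.

We associate with a network a function $z\in S_h$ and a set of *special* triangles. Coordinates below are relative to a vertex of the network.

*Case I.* At a junction, give the six neighbors the values $\pm1/2$ alternately. At a gate, give the center the value $(1-\sqrt3)/2$, and give $(\pm1,0)$ and $(0,\pm1)$ the value $1/2$. A wire to the east is the path $(1,0),(2,0),\dots,(7,0)$ with alternating values $\pm1/2$. If the two ends have opposite signs, replace $(4,0)$ by the two nodes $(3,1),(4,1)$. For a wire to the north, exchange the coordinates. All other nodes have the value zero.

The triangles that occur are listed below. The second column follows from (10).

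| values of $z$ | squared gradient | meaning of $\nabla z\cdot\nabla v=0$ |
|---|---|---|
| $(\frac12,-\frac12,0)$ | $1$ | $v_1=v_2$ |
| $(\frac12,\frac12,\frac{1-\sqrt3}2)$ | $1$ | $v_1+v_2=2v_3$ |
| $(\frac12,0,\frac{1-\sqrt3}2)$ | $(4-\sqrt3)/3$ | not used |
| $\pm(\frac12,\frac12,0)$, $\pm(\frac12,0,0)$, $(0,0,0)$ | at most $1/3$ | not used |

The triangles in the first two rows are special. On such a triangle $T$, let $P_T$ be the orthogonal projection onto the direction of $\nabla z$. Each gate has two triangles of the second kind, and together they give the gate equation. We have

$$|\nabla z|=1\ \text{ on special triangles},\qquad |\nabla z|\le9/10\ \text{ on the others}. \tag{11}$$

*Case II.* Each vertex uses the nodes $\{-1,0\}^2$. A wire to the east uses $\{1,\dots,6\}\times\{-1,0\}$, and a wire to the north uses the transposed set. At a gate, the nodes $\{-1,0\}^2$ belong to the southern wire, and $(1,-1)$ and $(-1,1)$ are left unused. The three wires then meet only in the triangle $(0,0),(1,0),(0,1)$.

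Let $\varepsilon>0$ be small. On a used node, the value of $z$ is $\varepsilon$ times the label. On the unused interior nodes, take the values $1/4,1/2,3/4$ according to a fixed proper three-coloring of the mesh. A triangle is special if all its vertices are used. On it, let $P_T$ be the orthogonal projection onto $(\nabla z)^\perp$, which is the identity if $\nabla z=0$. Then $|\nabla z|\le1$ everywhere, and

$$\nabla z=0\ \text{ or }\ c\varepsilon\le|\nabla z|\le C\varepsilon\ \text{ on special triangles},\qquad |\nabla z|\ge1/5\ \text{ on the others}. \tag{12}$$

Here we disregard triangles with three boundary vertices, on which all of $S_h$ vanishes. On a gate triangle, $P_T\nabla v=0$ says that $v$ is an affine function of $z$. This is the gate condition.

In both cases define the *defect*

$$d(v)=\max_{T\text{ special}}|P_T\nabla v| .$$

It does not depend on $\varepsilon$. A function with $d(v)=0$ is constant on each wire and solves the network. Conversely, every solution extends to such a function: use $(v_E+v_N)/2$ at gate centers in Case I, and zero at the unused nodes. The value of $z$ at a node depends only on the network within a bounded number of mesh steps.

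### 4.2 Tiles and matrix multiplication

In Case I, a *cable* consists of a reference wire with number $v_0$ and a second wire with number $v$. Its *signal* is $v-v_0$.

In Case II, a cable consists of three wires with labels $0,1,2$. The first two are references, with numbers $v_0,v_1$. The signal of a wire with label $t$ and number $v$ is $v-(1-t)v_0-tv_1$. The signal of the cable is that of its third wire.

A *tile* is a square network with at most one cable leaving each side, at a standard position called a *port*.

**Lemma 4** *There are tiles of one fixed size which impose the following relations on their signals, for any placement of the ports:*

- *all signals are equal (a single port gives a free end);*
- *the signal is zero;*
- *opposite ports have equal signals;*
- *$s''=s+s'$, or $s''=(s+s')/2$, or $s''=(s-s')/2$.*

*Any signals satisfying the relation extend to a solution with zero references, bounded by $C$ times the largest absolute value of the signals.*

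*Proof.* First ignore planarity, and join corresponding references of all ports.

In Case I, joining the wires $W$ and $S$ of a gate gives the relation $a+b=2c$. It holds for numbers and for signals. Solving it for $c$ or for $b$, and using the reference as a zero signal, we obtain means, doubling and negation. These give all the required operations.

In Case II, a gate attached to the two references produces a zero signal at any other label $t_0$. A gate attached to this zero and to a signal $s$ at label $t$ produces

$$s\,\frac{t'-t_0}{t-t_0}$$

at label $t'$. For given $t\ne t'$, the factor can be any number other than $0$ and $1$. Two such steps give the factor $1$ as well. Signals at labels $t\ne t'$ produce their mean at label $(t+t')/2$. This again gives all the operations. Relabel each wire of label $2$ next to its port. Since new labels can be chosen freely, we may assume that distinct interior wires have distinct labels.

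Next remove the crossings, by a device analogous to that of [12]. Let $a,b,a',b'$ be the four ends at a crossing, in cyclic order. Introduce a central wire $c$ and three gates on $(a,b,c)$, $(b,a',c)$ and $(a',b',c)$. This configuration is planar. In Case I it imposes

$$a+b=b+a'=a'+b'=2c.$$

In Case II, give $c$ a third label; the five points must then be collinear. In both cases the effect on the ends is exactly $a=a'$ and $b=b'$.

The resulting plane graph can be drawn on a square grid, with the prescribed directions at the gates, by subdividing and bending the wires. There are finitely many tiles, so one size, one set of labels and one constant $C$ suffice. □

For an arbitrary $v\in S_h$, read the signal of a port at fixed nodes of its wires. It is a linear functional bounded by $C\|\nabla v\|_\infty$. The relation of a tile is a linear consequence of finitely many equations $P_T\nabla v=0$. Hence it holds for $v$ with an error of at most $Cd(v)$.

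Any $g\in[-1,1]$ is within $2^{-p}$ of a number $\tilde g=\sum_{l=1}^p\sigma_l2^{-l}$ with $\sigma_l=\pm1$. The recursion

$$t_p=0,\qquad t_{l-1}=(t_l+\sigma_lx)/2$$

gives $t_0=\tilde gx$. It uses $O(p)$ tiles, which fold into a square of side $O(\sqrt p)$.

For an $m\times m$ matrix $G$ with entries in $[-1,1]$, arrange $m^2$ such squares in an array. Let the inputs run along the columns and the partial sums along the rows. We call this a *stage*. Its side is at most $Cm\sqrt p$ mesh steps, and the positions of its ports do not depend on $G$. It imposes $y=\tilde Gx$, where $\|\tilde G-G\|\le m2^{-p}$.

An error in one tile enters either one component of $y$ or part of one column of $\tilde G$. Thus, if the stage has $Q$ tiles, the input and output signals of any $v\in S_h$ satisfy

$$|y-\tilde Gx|\le C(1+\|\tilde G\|)\,Q\,d(v). \tag{13}$$

### 4.3 The load

In Case I, let $q=\nabla z$ on special triangles and $q=0$ elsewhere. In Case II, let $q=\nabla z/|\nabla z|$, with $q=0$ where $\nabla z=0$. In both cases $q\in\partial\varphi(\nabla z)$.

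**Lemma 5** *Let $\ell(v)$ be the signal at one port. Assume that some $v_*\in S_h$ satisfies $d(v_*)=0$, $\ell(v_*)=1$ and $\|\nabla v_*\|_\infty\le\Lambda$, where $\Lambda\ge1$. For $0<\eta\le1$, put $\varepsilon=(\eta/(n\Lambda))^2$, $\tau=\varepsilon/n^4$ and*

$$f(v)=a(z,v)+\int_\Omega q\cdot\nabla v\,dx+\tau\ell(v). \tag{14}$$

*Then $f$ is admissible, and $w=u-z$ satisfies*

$$\ell(w)\ge c\,\tau/\Lambda^2,\qquad d(w)\le C\eta\,\ell(w). \tag{15}$$

*Proof.* Each term of (14) is bounded by $\|\nabla v\|_{L^1}$. For the last term we use $|\ell(v)|\le Cn^2\|\nabla v\|_{L^1}$. So $f$ is admissible.

Define $\psi(\xi)=\varphi(\nabla z+\xi)-\varphi(\nabla z)-q\cdot\xi\ge0$. Then

$$F(z+v)-F(z)=\tfrac12a(v,v)+\int_\Omega\psi(\nabla v)\,dx-\tau\ell(v). \tag{16}$$

Let $0<s\le\tau/\Lambda^2$. In Case I, put $\theta=s^2\Lambda^2/2$ and $v=(1-\theta)sv_*-\theta z$. By (11) and $d(v_*)=0$, the function $z+v=(1-\theta)(z+sv_*)$ satisfies the constraint, and $\psi(\nabla v)\le\theta$.

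In Case II, put $v=sv_*$. On special triangles $\psi(\nabla v)=0$, because $\nabla v$ is a multiple of $\nabla z$ and $s\Lambda\le\varepsilon/n^4$. On the others, (12) gives $\psi(\xi)\le|\xi|^2/(2|\nabla z|)\le3|\xi|^2$.

In both cases (16) is at most $Cs^2\Lambda^2-\tau s/2$. Taking $s=c\tau/\Lambda^2$ shows that $F(u)-F(z)\le-c\tau^2/\Lambda^2$. Now (16) with $v=w$ gives the first inequality in (15), and also

$$\tfrac12a(w,w)+\int_\Omega\psi(\nabla w)\,dx\le\tau\ell(w). \tag{17}$$

In particular $\psi(\nabla w)\le Cn^2\tau\ell(w)$ on every triangle.

On the special triangles of Case I, and on those of Case II with $\nabla z=0$, we have $\psi(\nabla w)=|P_T\nabla w|$. Since $n^2\tau\le\eta$, the second inequality in (15) holds there.

It remains to treat the gate triangles of Case II. From (2), (17) and $\ell(w)\le C\|\nabla w\|_\infty$ we get $\|\nabla w\|_\infty\le Cn^4\tau=C\varepsilon$. Hence $|\nabla u|\le C\varepsilon$ on these triangles, and

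$$|P_T\nabla w|^2=|\nabla u|^2-(q\cdot\nabla u)^2\le2|\nabla u|\,\psi(\nabla w)\le C\varepsilon n^2\tau\ell(w).$$

By the first inequality in (15), this is at most $C\varepsilon n^2\Lambda^2\ell(w)^2=C\eta^2\ell(w)^2$. □

## 5 Applications to domain decomposition and multigrid methods

### 5.1 Domain decomposition methods

**Theorem 3** *Consider (1) in Case I or Case II, with either bilinear form. Let $H/h\ge C\sqrt L$, and let an algorithm solve (1) in the sense of Sect. 2.2.*

*(a) If it uses $r$ rounds and $B$ bits in total, then*

$$r\ge\frac{c}{H^2L}\qquad\text{or}\qquad B\ge\frac c{h^2L^2}.$$

*(b) Take two subdomains with a common side. If their processors write in at most $r$ rounds, and write at most $B$ bits together, then*

$$(r+1)^2(B+1)\ge\frac cL\Big(\frac Hh\Big)^2,$$

*whatever the other processors do.*

*Proof.* Let $p=\lceil3\log_2n\rceil$. The *core* of a subdomain is the concentric rhombus of side $H/3$.

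(a) Put $k=H^{-2}-1$ and $m=\lfloor c_0H/(h\sqrt p)\rfloor$, where $c_0$ is a small constant. By assumption $m\ge16$. Number the subdomains along a snake, so that consecutive ones share a side.

Draw $G_1,\dots,G_k$ as in Sect. 3, and place a stage for $G_j$ in the core of subdomain $j$. Lead its $m$ output cables to the next stage. The outputs of the last stage end in subdomain $k+1$. For small $c_0$ there is room for these cables, and their routes do not depend on the matrices. At the first stage, leave the first input free and set the others to zero. Let $\ell$ be the signal of the free input.

Since $km\le n^2$, every product of consecutive $\tilde G_j$ differs from the corresponding product of the $G_j$ by $O(1/n)$. Consider the exact solution of the network with $\ell=1$ and zero references. Its signals are bounded by $C$; for the partial sums this follows from the Cauchy–Schwarz inequality. So Lemma 5 applies with an absolute constant $\Lambda$.

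Take $\eta=n^{-3}$ and the load (14). Then $\ell(w)\ge cn^{-12}$, and $w/\ell(w)$ has defect $O(n^{-3})$. There are at most $n^2$ tiles. By (13), the signals of $w$ that arrive in subdomain $j+1$ form the vector

$$\ell(w)\big(x_j+O(1/n)\big),$$

with $x_j$ as in (3).

The load depends on $G_j$ only within distance $Ch$ of the $j$th core. Hence a processor that is given its own matrix can compute all its data and run the algorithm. We can fix the random string so that the algorithm succeeds with probability at least $9/10$ over the matrices. The messages are measurable, since only finitely many loads occur.

At the end, processor $j+1$ subtracts $z$ from its output, reads the $m$ arriving signals and normalizes them to a unit vector $y_j$. On success, the error in the vector it reads is at most $C\sqrt m\,h^{13}\le Cn^{-1/2}\ell(w)$. Then $(y_j\cdot x_j)^2\ge9/10$, and so $\mathbb E(y_j\cdot x_j)^2\ge3/4$.

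Theorem 1 now gives $r\ge ck/L$ or $B\ge ckm^2/L$. This is (a).

(b) Put $k=r+1$ and $m=\lfloor c_0H/(kh\sqrt p)\rfloor$. If $m<16$, the assertion is immediate. Otherwise divide the two cores into $k$ strips running across the common side. Place stage $j$ in strip $j$, alternately in the two cores. Lead the cables back and forth, and let the last ones end in the opposite subdomain.

The data of all other processors are independent of the matrices. The two processors can therefore compute all other messages themselves. The argument of (a) shows that they satisfy the hypothesis of Theorem 2. Hence $B\ge m^2/512$, which proves (b). □

**Corollary 1** *Let $H/h\ge C\sqrt L$ and $\beta\ge1$. Let $R$ be the least number of rounds needed to solve (1) when each processor writes at most $\beta H/h$ bits per round. Then*

$$c\min\Big(\frac1{H^2L},\ \frac{H}{\beta hL^2}\Big)\le R\le1+C\frac{HL}{\beta h}. \tag{18}$$

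*In particular, if $\beta=L$ and $H^3\le h$, then $cL^{-3}H/h\le R\le CH/h$.*

*Proof.* The lower bound is Theorem 3(a) with $B\le R\beta/(Hh)$.

For the upper bound, (2) shows that $u$ is a Lipschitz function of the load vector, with a constant polynomial in $n$. It therefore suffices to publish every entry of this vector with $CL$ bits. Each processor has $O(H^2/h^2)$ entries to publish, and afterwards solves the whole problem. □

### 5.2 The contraction factor

We say that an iterative method has *contraction factor* $\kappa<1$ if, for some fixed $A\ge0$ and every admissible load, the nodal error after $i$ iterations is at most

$$\max(h^{-A}\kappa^i,\ h^{14}). \tag{19}$$

The second term allows for rounding. By (2), an estimate of the type proved in [17],

$$F(u^i)-F(u)\le\kappa^{2i}\big(F(0)-F(u)\big),$$

implies (19).

**Corollary 2** *Let $H/h\ge C\sqrt L$, and let every message have at most $\beta H/h$ bits, where $\beta\ge1$. If one iteration consists of at most $r_0$ rounds, then*

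$$1-\kappa\le C_A\,r_0\,\beta L^3\max(H^2,\ h/H).$$

*If we assume only that each processor writes at most $r_0$ times per iteration, in any order, then*

$$1-\kappa\le C_A\,r_0\,L\,(\beta Lh/H)^{1/3}.$$

*Proof.* The method solves (1) in $i=\lceil(A+14)L/(1-\kappa)\rceil$ iterations. For the first estimate use (18) with $R\le r_0i$. For the second use Theorem 3(b) with $r=2r_0i$ and $B\le r\beta H/h$. □

The first estimate covers additive methods and multiplicative methods with a bounded number of colors. The second also covers fully sequential sweeps.

### 5.3 Multigrid methods

Let $n$ be a power of two, and let level $l$ have mesh size $2^lh$. A *local multigrid method* stores a bounded number of words of $\beta\ge L$ bits at every node of every level. Initially they are zero.

A *step* updates all nodes of one level simultaneously. The new words at a node of level $l$ may be any function of the following:

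- the words on levels $l-1,l,l+1$ within a bounded number of mesh widths;
- a bounded number of exact sums of words over level $l$;
- for $l=0$, the load at that node.

A cycle of index $\gamma$ has $O(\gamma^l)$ steps on level $l$. The approximation is stored on level $0$. The constants below depend on the bounds in this definition.

This class includes Jacobi and colored Gauss–Seidel smoothers, nonlinear restrictions, truncated coarse operators, and step lengths computed from inner products. Apart from the rounding of real numbers to words, the colored V-cycle of [17] belongs to it. The indices $\gamma<4$ are those for which a cycle has $O(h^{-2})$ nodal updates.

**Corollary 3** *A local multigrid method of index $1\le\gamma<4$ needs at least $ch^{-\sigma}/(\beta L^3)$ cycles to solve (1), where*

$$\sigma=\tfrac23(1-\log_4\gamma).$$

*Its contraction factor satisfies $1-\kappa\le C_A\beta L^4h^\sigma$.*

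*Proof.* Choose a dyadic $H$ comparable to $h^{1/3}$. Let $l_0$ be the least integer with $4^{l_0}\ge H/h$. Level $l_0$ has $O(H/h)$ nodes in each subdomain.

Let every processor keep a full copy of the levels $l\ge l_0$, and distribute the finer levels by subdomains. Steps on levels $l>l_0$ then need no communication. For a step on a level $l\le l_0$, each processor publishes its partial sums and the words near its boundary. If $l=l_0$, it also publishes its new words on that level. This takes $O(1)$ rounds with $O(\beta H/h)$ bits per processor.

One cycle thus takes at most

$$C\sum_{l\le l_0}\gamma^l\le CL(H/h)^{\log_4\gamma}$$

rounds. By (18), at least $ch^{-2/3}/(\beta L^2)$ rounds are needed. This proves the first assertion. The second follows as in Corollary 2. □

### 5.4 Sequential methods

The preceding bounds concern communication. For the number of arithmetic operations, the same networks give a reduction in the spirit of [10].

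**Proposition 1** *Let $\theta\ge1$. Suppose that, for every fixed $\alpha$, problem (1) can be solved for all admissible loads to nodal accuracy $h^\alpha$ in $O(h^{-2\theta})$ operations. Fix $s>0$. Then every $m\times m$ system $Ax=b$ with entries in $[-1,1]$ and $\|A^{-1}\|\le m^s$ can be solved to accuracy $m^{-s}$ in $O((m^2\log m)^\theta)$ operations.*

*Proof.* Build one stage for the $m\times(m+1)$ matrix $(A,-b)$, with $p=C_s\log m$ digits. It fits into a mesh with $n=O(m\sqrt{\log m})$. Set its outputs to zero, leave its inputs free, and let $\ell$ be the last input.

The inputs $(\tilde A^{-1}\tilde b,1)$ give a function $v_*$ for which $\Lambda$ is bounded by a known power of $m$. By (13) and (15), the inputs $(x,1)$ of $w/\ell(w)$ satisfy $|\tilde Ax-\tilde b|\le Cmn^2\eta$. Take $\eta$ to be a sufficiently high power of $1/m$, and then take $\alpha$ sufficiently large. The load (14) is assembled in $O(n^2)$ operations. □

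A solver for (1) of almost linear cost would therefore solve dense, polynomially conditioned linear systems in $m^{2+o(1)}$ operations.

## 6 Conclusion

The rates obtained by constraint decomposition for obstacle problems do not extend to general convex constraints, even for the Dirichlet energy in the plane. For $|\nabla v|\le1$ and for total variation, the obstruction is the amount of information that has to cross the interfaces. When $H^3\le h$, no method with messages of interface size improves by more than logarithmic factors on collecting all the data.

The loads used here oscillate on the scale of the mesh, and the accuracy $h^{14}$ is far below the discretization error. The results exclude convergence rates that are uniform in the load and polylogarithmic in $h$. They do not exclude fast methods for smooth loads or for low accuracy. For a bounded number of subdomains we have shown only that the number of rounds lies between $h^{-1/3}$ and $h^{-1}$, up to logarithms. The exact exponent in that case remains open.
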